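\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Sstate}{\mathcal{S}}
\newcommand{\Action}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hop}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sd}{sd}

\title{Freezing of Wasserstein Policy Optimization:\\ \large A Phase Transition in the Number of Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein policy optimization attaches action particles to each state and moves them down the action gradient of the $Q$-function. We prove that this method, run with exact policy evaluation from independent uniform particles, can fail to learn anything, even on linear-quadratic regulators. As the noise level $\sigma$ tends to zero, with high probability every particle stays near its starting point forever, and the average cost stays at that of the uniformly random policy. For uniform noise on a fine grid, this happens in every dimension $d$ when the total number of particles satisfies $N\le\sigma^{-d-2}$. For Gaussian noise, it happens for a general class of scalar systems when $\sigma^{-2-\eps}\le N\le\sigma^{-3+\eps}$. This class contains the regulator on which Dus tested the method. For the simplest regulator we locate the transition exactly, at an explicit multiple $N_*$ of $\sigma^{-3}\log(1/\sigma)$. The flow freezes below $N_*$, makes progress above $N_*$, and approaches the optimal cost exponentially fast above $3N_*$.
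\end{abstract}

\section{Introduction}

Once policy optimization has been written as a gradient flow, the main question is where the flow goes: started from a random policy, does it find a good one? Dus \cite{dus} equips policies with a statewise Wasserstein metric weighted by the stationary distribution. He identifies the gradient of the average cost as $\nabla_aQ^\pi$ and derives a particle method from it \cite[Algorithm 1]{dus}. For linear dynamics and a convex quadratic cost, one expects this method to succeed once it has many particles. We show that the outcome depends on how their number compares with the noise, and that on one side of a threshold the policy hardly moves.

The relevant scale is easy to guess. With $N$ particles in total and noise of size $\sigma$, about $N\sigma^d$ particles are within reach of one transition. Their random initial positions make the true $Q$-function of the sampled policy fluctuate by $\eta=(N\sigma^d)^{-1/2}$ over distances $\sigma$. If $\eta\gg\sigma$, these fluctuations create wells. This observation only concerns time zero, however. The landscape is generated by the particles and is recomputed whenever they move. A particle that falls into a well changes its value by the same order $\eta$ as the height of the barriers. The problem is to show that this feedback never erodes the barriers.

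\paragraph{Convergence of Wasserstein Policy Gradients.}
Policy optimization was formulated as a Wasserstein flow in \cite{zhang}, and \cite{pfau} derived an actor-critic method from such a flow. With entropy regularization and discounting, the flow converges exponentially fast \cite{siska,zhu1}. For linear-quadratic control, it converges from every admissible linear-Gaussian policy, at a rate that stays positive as the temperature vanishes \cite{zhu2}. This parallels the global convergence of gradient methods over linear gains \cite{fazel}. These results concern exact action distributions or finite-dimensional families, rather than finitely many sampled particles.

\paragraph{Obstructions to Policy Gradient Methods.}
Chen and Agazzi \cite{chen} construct a two-parameter class of nonlinear policies in which a linear-quadratic problem has a spurious local minimum. Jain et al.\ \cite{jain} study actors that stall at local optima of $Q$ in complex tasks. Wang, Herbert and Gao \cite{wang} relate rough objectives to chaotic dynamics. In our setting the dynamics contract, the cost may be strongly convex, and the trapped policies are the typical initializations.

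\paragraph{Pinning by Rough Potentials.}
The arrest of a gradient flow by a given random or oscillating potential is classical \cite{larkin,acj}. Disorder generated by the system itself appears in the physics of glasses \cite{bouchaud}. We borrow from the pinning literature the use of order preservation in one dimension \cite{middleton}. We combine it with the monotone improvement of values along the flow, which is used for discounted problems in \cite{siska,zhu1}.

\paragraph{Positioning and Contributions.}
\begin{enumerate}
\item \textbf{Freezing in every dimension.} For uniform noise on a fine grid and $N\le\sigma^{-d-2}$, the iteration with small learning rates remains forever at the cost of the uniformly random policy (Theorem \ref{th:box}).

\item \textbf{Freezing under Gaussian noise.} For the Gaussian kernel of \cite{dus}, the feedback is no longer a small perturbation. We prove freezing for scalar systems with $\sigma^{-2-\eps}\le N\le\sigma^{-3+\eps}$ (Theorem \ref{th:gauss}). The proof bounds the variation of the landscape both in space and in time, and deduces that very few sites are ever disturbed.

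\item \textbf{An exact threshold.} For the regulator $s'=a+\sigma\xi$ on $[-S,S]$ with quadratic cost, the transition occurs at $N_*=\frac{S}{45\sqrt\pi}\,\sigma^{-3}\log(1/\sigma)$ (Theorem \ref{th:sharp}).
\end{enumerate}
All results concern the unregularized method on fully actuated systems. They are asymptotic, so they do not contradict the experiments of \cite{dus} at $\sigma=0.2$. For Gaussian noise we do not treat $d\ge2$ or $N\le\sigma^{-2}$, and we prove convergence above the threshold only for the regulator in item 3.

Section \ref{sec:setting} describes the method and isolates the random potential. Sections \ref{sec:box}, \ref{sec:gauss} and \ref{sec:sharp} prove the three theorems. Section \ref{sec:examples} checks the hypotheses on concrete environments.

\section{Probabilistic Dynamics and Particle Policies}\label{sec:setting}

\subsection{State and Action Spaces}

Let $\Sstate=[-S,S]^d$ and $\Action=[-1,1]^d$, with the maximum norm $|\cdot|$. The action $a$ at the state $s$ leads to the \emph{landing point} $y=f(s)+a$, to which noise is added. The drift $f$ and the cost $c$ are $C^2$ on $\Sstate$ and on $\Sstate\times\R^d$ respectively. We always assume:
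\begin{itemize}
\item[(H1)] $f$ is $\kappa$-Lipschitz with $\kappa<1$, and $\Y:=f(\Sstate)+\Action$ lies in the interior of $\Sstate$.
\end{itemize}
Let $s_*$ be the fixed point of $f$. Fix a closed cube $\Y^+$ in the interior of $\Sstate$ whose interior contains $\Y$. Norms of functions of $y$ are taken on $\Y^+$.

States lie on the grid $\Sstate_\ell=\ell\mathbb Z^d\cap\Sstate$. The grid resolves the noise, meaning that $k:=\sigma/\ell\to\infty$ as $\sigma\to0$. From the landing point $y$, the next state is $s\in\Sstate_\ell$ with probability $w_s(y)$. We consider two kernels.
\begin{itemize}
\item \textbf{Gaussian}, as in \cite{dus}: $w_s(y)$ is proportional to $\exp(-\|s-y\|_2^2/2\sigma^2)$.
\item \textbf{Uniform}: $k$ is an integer, and $w_s(y)$ is the probability that $y+\sigma\xi$ belongs to the cell $s+[-\ell/2,\ell/2]^d$, where $\xi$ is uniform on $[-1,1]^d$.
\end{itemize}

\subsection{The Particle Method}

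Each grid point carries $M\ge1$ particles, and $N=M\,\#\Sstate_\ell$. Particle $p$ has a fixed state $s_p$, called its \emph{label}, an action $a_p$, and a landing point $y_p=f(s_p)+a_p$. The policy is $\pi(s)=\frac1M\sum_{p:\,s_p=s}\delta_{a_p}$. Define
\[
Gv(y)=\sum_{s}w_s(y)v(s),\qquad Ku(s)=\frac1M\sum_{p:\,s_p=s}u(y_p).
\]
The transition matrix is $P=KG$. The average cost $J$, the value function $V$ and the $Q$-function are given by
\begin{equation}\label{eq:poisson}
V(s)+J=\frac1M\sum_{p:\,s_p=s}c(s,a_p)+PV(s),\qquad Q(s,a)=c(s,a)+U(f(s)+a),
\end{equation}
where $U=GV$. Algorithm 1 of \cite{dus} solves \eqref{eq:poisson} exactly and then updates all particles with a learning rate $\alpha$:
\begin{equation}\label{eq:step}
a_p\leftarrow\operatorname{Proj}_{\Action}\big(a_p-\alpha\nabla_aQ(s_p,a_p)\big).
\end{equation}
Its limit as $\alpha\to0$ is the Wasserstein gradient flow
\begin{equation}\label{eq:flow}
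\frac{\mathrm d a_p}{\mathrm dt}=-\nabla_aQ(s_p,a_p),
\end{equation}
with outward components removed on $\partial\Action$. For the Gaussian kernel $P$ is a positive matrix. The vector field is then Lipschitz in the configuration, and \eqref{eq:flow} has a unique global solution. For the uniform kernel $Q$ is piecewise $C^2$, and either one-sided partial derivative may be used in \eqref{eq:step}.

\textbf{The initial actions $a_p(0)$ are independent and uniform on $\Action$.} There is no other randomness. We write $z_p=y_p(0)$, and
\[
\eta=(N\sigma^d)^{-1/2}\asymp(Mk^d)^{-1/2},\qquad L=\log(1/\sigma).
\]

\subsection{The Uniform Policy and the Sampling Potential}

Let $a$ be uniform on $\Action$, and put $\bar Ku(s)=\E\,u(f(s)+a)$ and $\bar c(s)=\E\,c(s,a)$. The operator $\bar K$ multiplies Lipschitz constants by at most $\kappa$. Hence $\bar K^j\bar c$ converges to a constant $\bar J$, and $\bar V=\sum_{j\ge0}(\bar K^j\bar c-\bar J)$ is Lipschitz. These are the cost and the value function of the uniformly random policy at zero noise. Its advantage function
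\[
\bar A(s,a)=c(s,a)+\bar V(f(s)+a)-\bar V(s)-\bar J
\]
has mean zero in $a$. Our second standing assumption says that the action matters:
\begin{itemize}
\item[(H2)] for every $s\in\Sstate$, the function $\bar A(s,\cdot)$ is not identically zero.
\end{itemize}
By compactness, $\E\bar A(s,a)^2$ is bounded below and $\Delta:=-\max_s\min_a\bar A(s,a)>0$. The \emph{sampling potential} is the time-independent random function
\[
h=G\zeta,\qquad \zeta(s)=\frac1M\sum_{p:\,s_p=s}\bar A(s,a_p(0)).
\]

Below, $C$ and $c_0$ denote large and small positive constants that do not depend on $\sigma$, $\ell$, $M$ or time. The abbreviation w.h.p.\ means with probability tending to one as $\sigma\to0$.

\begin{lemma}[Decomposition of the Value]\label{lem:dec}
Suppose that $|a_p-a_p(0)|\le D$ for all $p$. Write a solution of \eqref{eq:poisson} as $V=\bar V+\zeta+v$, and put $W=h+Gv$, so that $U=G\bar V+W$. There is a function $r$ with $\|r\|_\infty\le C(\sigma+D)$ such that
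\begin{equation}\label{eq:dec}
v=r+KW-(J-\bar J),\qquad W=h+Gr+GKW-(J-\bar J).
\end{equation}
Moreover, $|J-\bar J|\le\|h\|_\infty+C(\sigma+D)$. On the other hand, some particle policy has average cost at most $\bar J-\Delta+C\sigma$.
\end{lemma}

\begin{proof}
Set $r(s)=\frac1M\sum_{p:\,s_p=s}\bar A(s,a_p)-\zeta(s)+K(G\bar V-\bar V)(s)$. Its bound holds because $\bar A$ and $\bar V$ are Lipschitz. Substitution in \eqref{eq:poisson} gives \eqref{eq:dec}. Integrating the first identity against an invariant law $\mu$ of $P$ gives $J-\bar J=\mu(r+Kh)$.

Similarly, the average cost under an invariant law of any policy is $\bar J+O(\sigma)$ plus the stationary mean of $\bar A$. For the last claim, place the particles with label $s$ at a minimizer of $\bar A(s,\cdot)$.
\end{proof}

A policy with cost $\bar J+o(1)$ is therefore suboptimal by a fixed amount.

\subsection{Probabilistic Tools}

Let $X=\sum X_p$ be a sum of independent centered variables with $|X_p|\le B$ and $\E X^2=\mathsf v$. We use the following standard facts.
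\begin{itemize}
\item[(T1)] (Hoeffding, Bernstein.) The probability $\Prob(|X|\ge x)$ is at most $2\exp(-x^2/2\sum\|X_p\|_\infty^2)$, and at most $2\exp(-x^2/(2\mathsf v+2Bx/3))$. For $n\times n$ matrices with the operator norm, the second bound holds with the prefactor $2n$ and $\mathsf v=\max(\|\E XX^\top\|,\|\E X^\top X\|)$ \cite{tropp}.
\item[(T2)] If $B^2\le C\mathsf v$, then $\Prob(\pm X\ge c_0\sqrt{\mathsf v})\ge c_0$ for both signs. Indeed $\E X^4\le C\mathsf v^2$, so $\E X_\pm=\frac12\E|X|\ge c_0\sqrt{\mathsf v}$, and the Paley--Zygmund inequality applies.
\item[(T3)] (Kolmogorov; see \cite[Chapter 8]{lt}.) If $x/\sqrt{\mathsf v}\to\infty$ and $xB/\mathsf v\to0$, then $\Prob(X\ge x)\ge\exp(-(1+o(1))x^2/2\mathsf v)$.
\item[(T4)] (Berry--Esseen \cite{bentkus}.) If the $X_p$ take values in $\R^2$ and $X$ has identity covariance, its law differs from the standard Gaussian law by at most $C\sum\E|X_p|^3$ on every convex set.
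\end{itemize}

\section{Freezing in Arbitrary Dimension}\label{sec:box}

The uniform kernel has sharp edges. These create barriers much closer together than $\sigma$, so the trapped particles barely change the Markov chain.

\begin{theorem}[Freezing under Uniform Noise]\label{th:box}
Assume \textup{(H1)} and \textup{(H2)}, take the uniform kernel, and fix $\eps>0$. Suppose that $\ell\le\sigma^{1+\eps}$ and $N\le\sigma^{-d-2}$. Then w.h.p.\ the following holds at every iteration of \eqref{eq:step}, for every sequence of learning rates in $(0,\ell^2]$. Equation \eqref{eq:poisson} has a solution, unique up to adding a constant to $V$, and
\[
\max_p|a_p-a_p(0)|\le3\ell L^2,\qquad |J-\bar J|\le CL\eta=o(1).
\]
\end{theorem}

\begin{proof}
The hypotheses give $\sigma\le\eta\le C\sigma^{\eps/2}$. Put $F=\eta\sqrt k/\sigma$, so that $F\asymp\sigma^{-1}(Mk^{d-1})^{-1/2}$.

\textbf{Step 1: Barriers.} Write $y=(y_i,y')$, where $y'$ collects the coordinates other than the $i$th. In the slab $|y_i-j\ell|<\ell/2$, with $j\in\mathbb Z$, we have
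\begin{equation}\label{eq:face}
\partial_iGg(y)=\frac1{2\sigma}\sum_{s'}w_{s'}(y')\big[g(j\ell+\sigma,s')-g(j\ell-\sigma,s')\big],
\end{equation}
where $w_{s'}(y')$ is the uniform kernel in dimension $d-1$. In particular $|\nabla Gg|\le\osc(g)/\sigma$ and $|\nabla G\bar V|\le C$. On each cell, $Gg$ is affine in each coordinate. Uniform bounds therefore only need to be checked at the polynomially many corners of cells.

By Hoeffding's inequality, w.h.p.\ $\|h\|_\infty\le L\eta$ and $\|\nabla h\|_\infty\le LF$. Moving $y'$ by at most $4\ell L^2$ changes only a fraction $O(L^2/k)$ of the weights in \eqref{eq:face}. By the same inequality, w.h.p.\ every such move changes $\partial_ih$ by at most $L^2k^{-1/2}F=o(F)$.

For fixed $y'$, the variable $\partial_ih$ has variance comparable to $F^2$, by (H2), and its summands are $O(F)$. By (T2), each event $\{\pm\partial_ih\ge c_0F\}$ has probability at least $c_0$. Since $L^2<2k$, these variables are independent for $L^2$ consecutive slabs. Thus each sign occurs among these slabs, except with probability $e^{-c_0L^2}$.

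By a union bound, w.h.p.\ each $z\in\Y$ lies in a box $\mathcal B(z)$ with the following properties. Its sides are at most $3\ell L^2$, and its faces lie in midplanes of slabs. At points of the box at distance less than $\ell/2$ from a face, the outward partial derivative of $h$ is at least $c_0F$.

\textbf{Step 2: Mixing.} Partition the grid into rectangular blocks with between $k/8$ and $k/4$ points per side, and identify each block with the union of its cells. Let $T_{II'}$ be the fraction of the particles with label in $I$ for which $z_p\in I'$. Put $\bar T=\E T$ and $E=T-\bar T$. There are $O(\sigma^{-d})$ blocks, and $\bar T_{II'}\le C\sigma^d$. The matrix $E$ is a sum of independent centered matrices of norm $O(\eta^2)$, with variance parameter $O(\eta^2)$. By (T1), $\|E\|\le L\eta$ w.h.p.

Consider a row of the identity
\[
T^j-T^{j-1}\bar T=E^j+\sum_{i=0}^{j-2}T^i\bar TE^{j-1-i}.
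\]
Rows of $T^i\bar T$ have Euclidean norm $O(\sigma^{d/2})$. So for each fixed $j\ge j_0(\eps,d)$, rows of the right side have Euclidean norm $o(\sigma^{d/2})$, and hence $\ell^1$ norm $o(1)$. It follows that $T^{j_0+j_1}=T^{j_0}\bar T^{j_1}+o(1)$ row by row in $\ell^1$, for every fixed $j_1$.

We have $\bar T_{II'}\ge c_0\sigma^d$ whenever $I'$ is within distance $1/2$ of $f(I)$. By following $f$ with errors at most $(1-\kappa)/10$, the chain $\bar T$ comes within $1/5$ of $s_*$ in a bounded number of steps, with probability at least $c_0$. Thus for some fixed $j_1$, all rows of $\bar T^{j_1}$ dominate a common measure of mass $c_0$. With $j=j_0+j_1$, any two rows of $T^j$ therefore share mass at least $c_0$.

Now take any configuration with $|y_p-z_p|\le\sigma/4$ for all $p$. Let $\mathsf u_I$ be the uniform law on the block $I$. The law $(w_s(y_p))_s$ dominates $c_0\mathsf u_I$ for the block $I$ containing $z_p$. Hence each row of $P$ dominates $c_0$ times a mixture of the $\mathsf u_I$, and
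\[
\mathsf u_IP\ge c_0\sum_{I'}T_{II'}\mathsf u_{I'}.
\]
So any two rows of $P^{j+1}$ share mass at least $c_0$, and $P^{j+1}$ contracts oscillations by a factor $1-c_0$. This gives the unique solvability of \eqref{eq:poisson}. Since $v=r+Kh+Pv$ up to a constant, it also gives $\osc v\le CL\eta$.

\textbf{Step 3: Induction.} Suppose that $y_p\in\mathcal B(z_p)$ for all $p$. Step 2 applies, because $3\ell L^2\le\sigma/4$. From $U=G\bar V+h+Gv$ we obtain
\[
|\nabla_aQ(s_p,a_p)-\nabla h(y_p)|\le C+CL\eta/\sigma=o(F).
\]
Each coordinate of $y_p$ then moves by at most $2\ell^2LF\le C\ell L/k<\ell/2$. If it is at distance less than $\ell/2$ from a face, it does not move toward that face. The projection acts coordinatewise and only shortens the steps. Every particle thus remains in its box, and Lemma \ref{lem:dec} gives the bound on $J$.
\end{proof}

\section{Freezing under Gaussian Noise}\label{sec:gauss}

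For the Gaussian kernel the wells have width of order $\sigma$. When the particles fall into them, the transition matrix changes by order one. Let $d=1$, and let $b(s,y)=-\partial_ac(s,y-f(s))$ be the force exerted by the running cost. We impose a twist condition:
\begin{itemize}
\item[(H3)] $\partial_sb$ does not vanish on $\Sstate\times\Y^+$.
\end{itemize}
For $c=q(s)+\lambda a^2$ with $\lambda>0$, this says that $f'$ does not vanish.

\begin{theorem}[Freezing under Gaussian Noise]\label{th:gauss}
Let $d=1$, assume \textup{(H1)--(H3)}, take the Gaussian kernel, and fix $\eps\in(0,1/2)$. If $\sigma^{-2-\eps}\le N\le\sigma^{-3+\eps}$, then w.h.p.\ the flow \eqref{eq:flow} satisfies
\[
\sup_{t\ge0}\max_p|a_p(t)-a_p(0)|\le\sigma L^3,\qquad \sup_{t\ge0}|J(\pi_t)-\bar J|\le CL\eta=o(1).
\]
\end{theorem}

We take $\partial_sb\ge c_0$. The other sign only reverses the order of the labels. Set
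\[
D=\sigma L^3,\qquad\delta=\sigma^{\eps/10},\qquad\theta_2=\delta^{1/11},\qquad\theta_1=\theta_2^{1/11},\qquad\theta_0=\theta_1^{1/11}.
\]
Then $\sigma/\eta\le\delta$ and $\eta^2\le\sigma^{1+\eps}$. In this section $X\lesssim Y$ means $X\le L^CY$. Any positive power of $\sigma$ absorbs such factors.

\subsection{The Random Environment}

Let $\phi$ be the standard normal density and $x=(y-s)/\sigma$. After division by $k$, the normalizing sum of the kernel and its rescaled derivatives are Riemann sums of mesh $1/k$. Hence, for each fixed $j\ge0$ and uniformly in $y\in\Y^+$,
\begin{equation}\label{eq:kernel}
k\sigma^jw_s^{(j)}(y)=\phi^{(j)}(x)+o(1)e^{-x^2/4},\qquad k\sigma^{j+1}|\partial_sw_s^{(j)}(y)|\le Ce^{-x^2/4}.
\end{equation}

Rescale the potential as $H(x)=h(\sigma x)/\eta$. The \emph{window} of $z\in\Y$ is the interval $[z-2D,z+2D]$. We call $z$ \emph{$\theta$-regular} if $|H'(z/\sigma)|\ge\theta$, and $|H'(x)|+|H''(x)|\ge\theta$ whenever $\sigma x$ is in its window.

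Cut the grid into \emph{groups} of between $\lceil\delta k\rceil$ and $2\lceil\delta k\rceil-1$ consecutive points. Each group has diameter at most $2\delta\sigma$. Cut $\Y$ into \emph{bins} of equal length between $\delta\sigma$ and $2\delta\sigma$.

\begin{lemma}\label{lem:env}
The following properties hold w.h.p.
\begin{itemize}
\item[\textup{(E1)}] $|H^{(j)}|\le L$ for $0\le j\le3$.
\item[\textup{(E2)}] Every interval of length $D$ in $\Y^+$ contains a point where $h'\ge c_0\eta/\sigma$ and a point where $h'\le-c_0\eta/\sigma$.
\item[\textup{(E3)}] For $\theta\in\{\theta_0,\theta_1,\theta_2\}$, the points that are not $\theta$-regular have measure $\lesssim\theta$.
\item[\textup{(E4)}] For every group and every bin, the fraction of the particles of the group with $z_p$ in the bin is within $\delta^2\sigma$ of its mean.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:kernel}, $H^{(j)}(x)$ is a sum of independent centered terms of size $O(\eta)$, and their squared bounds have sum $O(1)$. Hoeffding's inequality on a polynomially fine net gives (E1). The covariance of $(H'(x),H''(x))$ is
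\[
2S\,\E\bar A(\sigma x,a)^2\operatorname{diag}\Big(\int\phi'^2,\int\phi''^2\Big)+o(1),
\]
which is uniformly nondegenerate by (H2).

Discarding the labels farther than $\sigma L$ from $\sigma x$ changes $H'(x)$ by $O(e^{-c_0L^2})$. The truncated sums at points $3\sigma L$ apart are independent. By (T2), a fixed interval of length $D/3$ fails to contain both kinds of points with probability at most $2e^{-c_0L^2}$. A union bound gives (E2).

By (T4), $\Prob(|H'(x)|<\theta)\le C\theta$ and $\Prob(|H'(x)|+|H''(x)|<3\theta)\le C(\theta^2+\eta)\le C\theta^2$. Suppose that (E1) holds and that $|H'|+|H''|<\theta$ somewhere in a window. Then $|H'|+|H''|<3\theta$ at a point of a net of mesh $\theta/L$ in the variable $x$, and this net has $O(L^4/\theta)$ points. The expected measure of the irregular set on the event (E1) is thus $O(L^4\theta)$. Markov's inequality gives (E3).

A group has at least $c_0\delta\eta^{-2}$ particles, and each lands in a given bin with probability at most $\delta\sigma$. By Bernstein's inequality, (E4) fails for a given pair with probability at most $2\exp(-c_0\delta^4\sigma\eta^{-2})\le2\exp(-c_0\sigma^{-\eps/2})$.
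\end{proof}

The rest of the argument is deterministic and assumes (E1)--(E4).

\subsection{Order Preservation and Averaging}

We use the time $\tau=\eta t/\sigma^2$, and dots denote derivatives in $\tau$. For every $s\in\Sstate$ and $z\in\Y$, define $\Psi_\tau(s,z)$ by
\[
\dot\Psi=\frac{\sigma^2}{\eta}\big(b(s,\Psi)-U_\tau'(\Psi)\big),\qquad\Psi_0=z.
\]
The comparison principle and (H3) show that $\Psi_\tau$ is continuous and nondecreasing in both $s$ and $z$. We have $y_p=\Psi_\tau(s_p,z_p)$ until $a_p$ first touches $\partial\Action$.

Cut $\Y^+$ into \emph{sites} $I$ of length between $\sigma$ and $2\sigma$. Let $s_I$ be the center of $I$ and $I^+=[s_I-\sigma L,s_I+\sigma L]$. The \emph{disturbance} of the landscape at $I$ is
\[
\rho_I(\tau)=\eta^{-1}\sup_{I}\big(\sigma|(U_\tau-h)'|+\sigma^2|(U_\tau-h)''|\big).
\]
While $\Psi\in I$, the rescaled position $x=\Psi/\sigma$ satisfies
\begin{equation}\label{eq:ode}
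\dot x=-H'(x)+\omega(\tau,s,x),\qquad|\omega|+|\partial_x\omega|\le\rho_I+C\delta,\qquad\partial_s\omega\ge c_0\sigma/\eta.
\end{equation}
We argue by continuity, starting from the hypothesis
\begin{equation}\label{eq:boot}
\rho_I(\tau)\le\theta_0^{10}\qquad\text{for all sites $I$ and all }\tau\in[0,T].
\end{equation}
Under \eqref{eq:boot}, the points in (E2) are one-way barriers. Therefore, on $[0,T]$,
\begin{equation}\label{eq:disp}
|\Psi_\tau(s,z)-z|\le D\qquad\text{and}\qquad|y_p-z_p|\le D.
\end{equation}

To measure how far neighboring labels have separated, set
\[
g_I(\tau,z)=\sigma^{-1}\osc_{s\in I^+}\Psi_\tau(s,z),\qquad m_I(\tau)=\int_\Y g_I(\tau,z)\dd z.
\]
Each label lies in $O(L)$ of the intervals $I^+$. Monotonicity in $s$ and \eqref{eq:disp} thus give
\begin{equation}\label{eq:sparse}
\sum_Ig_I(\tau,z)\lesssim1,\qquad\sum_Im_I(\tau)\lesssim1.
\end{equation}
The next lemma shows that the particles can disturb a site only if their labels separate there. Write $\|u\|_*=\osc u+\sigma\|u'\|_\infty+\sigma^2\|u''\|_\infty$.

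\begin{lemma}[Averaging]\label{lem:avg}
Suppose that \eqref{eq:disp} holds up to time $\tau$. For every $u\in C^2(\Y^+)$, every site $I$ and every $y\in I$,
\[
\big|GKu(y)-\bar K[u\circ\Psi_\tau(s_I,\cdot)](s_I)\big|+\sigma|(GKu)'(y)|+\sigma^2|(GKu)''(y)|\le C(\delta+m_I)\|u\|_*.
\]
\end{lemma}

\begin{proof}
Subtract a constant from $u$ so that $\bar K[u\circ\Psi_\tau(s_I,\cdot)](s_I)=0$. Then $|u|\le\osc u$. Let $\Gamma$ be a group contained in $I^+=[s_-,s_+]$. Its particles that have touched $\partial\Action$ have $z_p$ within $CD$ of $f(s_I)\pm1$. By (E4) they form a fraction $O(D)$ of the group.

For any other particle of $\Gamma$, let $[z_-,z_+]$ be the bin containing $z_p$. Both $y_p$ and the points $\Psi_\tau(s_I,z)$, $z\in[z_-,z_+]$, lie between $\Psi_\tau(s_-,z_-)$ and $\Psi_\tau(s_+,z_+)$. Comparing Riemann sums of monotone functions with their integrals, we find
\[
\sum_{\text{bins}}(z_+-z_-)\big(\Psi_\tau(s_+,z_+)-\Psi_\tau(s_-,z_-)\big)\le\sigma m_I+C\delta\sigma.
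\]
The errors in (E4) sum to $O(\delta)$ over the bins. The law of $z_p$ is within $C\sigma L$ in total variation of the uniform law on $f(s_I)+\Action$. Hence the mean of $Ku$ over $\Gamma$ is at most $C(\delta+m_I)\|u\|_*$ in absolute value.

Now sum over the groups in $\sigma^j(GKu)^{(j)}=\sum_s\sigma^jw_s^{(j)}Ku(s)$, for $j=0,1,2$. By \eqref{eq:kernel}, replacing the weights by a constant on each group costs $C\delta\osc u$. The groups not contained in $I^+$ contribute $O(e^{-c_0L^2})\osc u$.
\end{proof}

\subsection{Motion in a Quiet Window}

Let $\rho^z(\tau)$ be the maximum of $\rho_I(\tau)$ over the sites that meet the window of $z$.

\begin{lemma}\label{lem:quiet}
Assume \eqref{eq:boot}. Let $\theta\in\{\theta_0,\theta_1,\theta_2\}$, and let $z$ be $\theta$-regular.
\begin{itemize}
\item[\textup{(a)}] If $\rho^z\le\theta^{10}$ on $[0,T]$, then $\osc_{s\in\Sstate}\Psi_\tau(s,z)\le\theta\sigma$ on $[0,T]$. Moreover, there is a point $\chi(z)$ such that $|\Psi_\tau(s,z')-\chi(z)|\le\theta\sigma$ for all $s$, all $z'$ in the bin of $z$, and all $\tau\in[\theta^{-4},T]$.
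\item[\textup{(b)}] If $\rho^z\le\theta^{10}$ on $[\tau_0,\tau_1]\subset[0,T]$, there is a set of $\lesssim1/\theta$ sites outside which $g_I(\tau,z)\le\theta$ for all $\tau\in[\tau_0+\theta^{-4},\tau_1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the components of $\{|H'|\le\theta^3\}$ that meet $\{|\sigma x-z|\le3D/2\}$. On each of them $|H''|\ge\theta/2$, so its length is at most $4\theta^2$. Call it a \emph{well} if $H''>0$ and a \emph{crest} if $H''<0$. Wells and crests alternate. By (E1) they are at least $\theta/L$ apart, so there are $\lesssim1/\theta$ of them.

While $\rho^z\le\theta^{10}$, we have $|\omega|+|\partial_x\omega|\le2\theta^{10}$. A trajectory then cannot leave a well or enter a crest. Elsewhere $\dot x=-H'(x)(1+O(\theta^7))$, so it moves monotonically with speed at least $\theta^3/2$. By \eqref{eq:disp}, a trajectory outside the crests is in a well after a time at most $\theta^{-4}/2$.

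(a) We have $|H'|>\theta^3$ on the rescaled bin of $z$. All trajectories starting in this bin therefore enter the same well. Let $\chi(z)/\sigma$ be a point of that well. Until it arrives, the trajectory from $z$ is a time change of the solution of $\dot x=-H'(x)$, with clock error $O(\theta^3)$. It thus stays within $CL\theta^3+4\theta^2\le\theta/2$ of that solution on all of $[0,T]$, whatever its label.

(b) Let $\tau'=\tau_0+\theta^{-4}/2$. By monotonicity, the labels whose trajectory from $z$ is in a given crest at time $\tau'$ form an interval. These trajectories have been in that crest since $\tau_0$. If two such labels differed by $\sigma$, then by \eqref{eq:ode} their rescaled gap $\gamma\ge0$ would satisfy
\[
\dot\gamma\ge\theta\gamma/4+\sigma^2\qquad\text{on }[\tau_0,\tau'].
\]
This gives $\gamma(\tau')\ge\sigma^2(e^{\theta^{-3}/8}-1)>1$, which is impossible. So each such interval has length at most $\sigma$.

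Remove the $\lesssim1/\theta$ sites for which $I^+$ meets one of these intervals. For any other site, the connected set $\sigma^{-1}\Psi_{\tau'}(I^+,z)$ meets no crest. All its points enter the same well by time $\tau_0+\theta^{-4}$ and stay there until $\tau_1$.
\end{proof}

\subsection{Persistence of the Barriers}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
We show that \eqref{eq:boot} implies $\rho_I\lesssim\theta_0^{11}$ on $[0,T]$, with constants independent of $T$.

\textbf{Step 1: Size of the landscape.} By Lemma \ref{lem:quiet}(a) and (E3), we have $\osc_s\Psi_\tau(s,z)\le\theta_0\sigma$ outside a set of $z$ of measure $\lesssim\theta_0$. Hence $m_I\lesssim\theta_0$, and Lemma \ref{lem:avg} gives, uniformly on $\Y^+$,
\begin{equation}\label{eq:macro}
GKW=\bar K[W\circ\Psi_\tau(s_*,\cdot)]+o(\|W\|_*).
\end{equation}
For any bounded $u$, the function $\bar Ku$ has Lipschitz constant at most $\osc u$. Thus \eqref{eq:dec}, \eqref{eq:macro} and (E1) show that $W$ varies by at most $CL\eta+o(\|W\|_*)$ over distances $D$. By \eqref{eq:disp}, we may remove $\Psi_\tau$ from \eqref{eq:macro} at this cost. We obtain
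\[
\osc(W-\bar KW)\le CL\eta+o(\|W\|_*).
\]
Since $\osc\bar K^jW\le C\kappa^{j-1}\osc W$, the same bound holds for $\osc W$. By \eqref{eq:dec} and \eqref{eq:kernel}, $\|W\|_*\le CL\eta+C\osc W$. Therefore $\|W\|_*\le CL\eta$.

Up to a constant, $U-h=G\bar V+Gr+GKW$. The first two terms contribute $O(D/\eta)\lesssim\delta$ to $\rho_I$. Lemmas \ref{lem:avg} and \ref{lem:dec} now yield
\begin{equation}\label{eq:rho}
\rho_I\lesssim\delta+m_I,\qquad\osc v\le CL\eta,\qquad|J-\bar J|\le CL\eta.
\end{equation}
At $\tau=0$ we have $\Psi_0(s,z)=z$ and $m_I=0$, so this step applies without \eqref{eq:boot}. It gives $\rho_I(0)\lesssim\delta$, which starts the continuity argument.

\textbf{Step 2: Few sites are disturbed in a short period.} By \eqref{eq:ode}, $m_I$ is Lipschitz in $\tau$ with constant $O(L)$. Take a time interval of length at most $2\theta_2^{-4}$, and apply \eqref{eq:sparse} at times spaced $\theta_2^{12}$ apart. It follows that $m_I$ reaches $\theta_2^{11}$ during this interval for only $\lesssim\theta_2^{-27}$ sites. By \eqref{eq:rho},
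\begin{equation}\label{eq:short}
\text{all but $\lesssim\theta_2^{-27}$ sites satisfy $\rho_I\le\tfrac12\theta_2^{10}$ throughout the interval.}
\end{equation}
A disturbance could still travel and visit every site in the long run. The next two steps exclude this.

\textbf{Step 3: The landscape has bounded variation in time.} Suppose that $T\ge\tau_*:=\theta_0^{-4}$. Differentiating \eqref{eq:poisson} gives $\dot V+\dot J=-e+P\dot V$ almost everywhere, where
\[
e(s)=-\frac1M\sum_{p:\,s_p=s}\partial_aQ(s,a_p)\,\dot a_p\ge0.
\]
In particular $\dot J\le0$. Choose the time-dependent additive constant in $V$ so that $\max_s\dot V(s)=0$. Then $u=-\dot V$ satisfies
\begin{equation}\label{eq:super}
\min u=0,\qquad Pu\le u+|\dot J|.
\end{equation}
Let $\hat u(y)$ be the mean of $u$ over the grid points within $\sigma$ of $y$. By \eqref{eq:kernel}, $Gu(y')\ge c_0\hat u(y)$ when $|y-y'|\le\sigma$. Evaluating \eqref{eq:super} at a zero of $u$, we find $y_0\in\Y$ with $\hat u(y_0)\le C|\dot J|$.

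Let $\mathcal G$ be the set of $\theta_0$-regular points. For $y\in\Y^+$, average \eqref{eq:super} over the labels within $\sigma$ of $y$. Consider a bin containing some $z\in\mathcal G$ with $|z-f(y)|\le3/4$. By (E4), it receives a fraction at least $c_0\delta\sigma$ of the particles with these labels. These particles never touch $\partial\Action$. By Lemma \ref{lem:quiet}(a), they lie within $\sigma$ of $\chi(z)$ for $\tau\ge\tau_*$. Therefore
\begin{equation}\label{eq:minor}
\int_{\mathcal G\cap\{|z-f(y)|\le3/4\}}\hat u(\chi(z))\dd z\le C\big(\hat u(y)+|\dot J|\big).
\end{equation}
By \eqref{eq:minor} and (E3), we can choose points $y_{i+1}=\chi(z_i)$ with $|z_i-f(y_i)|\le(1-\kappa)/10$ and $\hat u(y_{i+1})\le C(\hat u(y_i)+|\dot J|)$. After a bounded number of steps, $|y_i-s_*|\le1/4$. One more use of \eqref{eq:minor} gives
\[
\int_{\mathcal G\cap\{|z-s_*|\le1/2\}}\hat u(\chi(z))\dd z\le C|\dot J|.
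\]
Thus $\nu(u)\le C|\dot J|$ for a probability $\nu$ on the grid that does not depend on $\tau$.

Integrating in time and using \eqref{eq:rho}, we get $\nu(V_{\tau_*}-V_T)\le CL\eta$. Also $\osc(V_{\tau_*}-V_T)=\osc(v_{\tau_*}-v_T)\le CL\eta$. Hence $\int_{\tau_*}^Tu(s)\dd\tau\le CL\eta$ at every grid point. Since $u\ge0$ and $\dot U=-Gu$, the bounds \eqref{eq:kernel} show that every $\rho_I$ has total variation $O(L)$ on $[\tau_*,T]$. Every $\rho^z$ therefore has total variation $\lesssim1$ there.

\textbf{Step 4: Few sites are ever disturbed.} For $\tau\in[2\theta_2^{-4},T]$, call $z$ \emph{settled} at time $\tau$ if it is $\theta_2$-regular and $\rho^z\le\frac12\theta_2^{10}$ on $[\tau-\theta_2^{-4},\tau]$. By (E3) and \eqref{eq:short}, the points that are not settled at a given time have measure $\lesssim\theta_2+\sigma\theta_2^{-27}\lesssim\theta_2$.

Let $\mathcal E_z$ be the set of sites $I$ such that $g_I(\tau,z)>\theta_2$ at some time $\tau$ when $z$ is settled. Each such time lies in a maximal subinterval of $[\tau_*,T]$ on which $\rho^z\le\theta_2^{10}$, at distance at least $\theta_2^{-4}$ from its left end. Between two different such subintervals, $\rho^z$ must rise from $\frac12\theta_2^{10}$ to $\theta_2^{10}$. By Step 3 there are $\lesssim\theta_2^{-10}$ of them. Applying Lemma \ref{lem:quiet}(b) to each gives $\#\mathcal E_z\lesssim\theta_2^{-11}$.

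Let $\beta_I$ be the measure of $\{z:I\in\mathcal E_z\}$. \emph{This number does not depend on time.} Since $g_I\lesssim1$, we have
\[
\sum_I\beta_I\lesssim\theta_2^{-11},\qquad m_I(\tau)\lesssim\theta_2+\beta_I\quad\text{for }\tau\in[2\theta_2^{-4},T].
\]
Only $\lesssim\theta_2^{-12}$ sites have $\beta_I>\theta_2$. The times before $2\theta_2^{-4}$ are covered by \eqref{eq:short}. By \eqref{eq:rho}, all but $\lesssim\theta_2^{-27}$ sites therefore satisfy $\rho_I\lesssim\theta_2=\theta_1^{11}$ on the whole of $[0,T]$.

\textbf{Step 5: Conclusion.} By Step 4 and (E3), every $z$ outside a set of measure $\lesssim\theta_1$ is $\theta_1$-regular and has $\rho^z\le\theta_1^{10}$ on $[0,T]$. Lemma \ref{lem:quiet}(a) gives $m_I\lesssim\theta_1$, now for \emph{every} site. By \eqref{eq:rho}, $\rho_I\lesssim\theta_1=\theta_0^{11}$.

For small $\sigma$ this strictly improves \eqref{eq:boot}. The functions $\rho_I$ are continuous, so \eqref{eq:boot} holds for every $T$. The theorem follows from \eqref{eq:disp} and \eqref{eq:rho}.
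\end{proof}

\section{The Critical Number of Particles}\label{sec:sharp}

We now take $d=1$, $S>1$, the Gaussian kernel, and
\[
f=0,\qquad c(s,a)=(1-\lambda)s^2+\lambda a^2,\qquad\lambda\in[0,1].
\]
Here $\bar J=1/3$, while the optimal cost is $O(\sigma^2)$. Near the transition, the particles are held by the rare extreme slopes of the sampling potential. These act as a dry friction, proportional to the standard deviation of $a^2$ among the particles.

\begin{theorem}[Exact Threshold]\label{th:sharp}
Fix a small $\eps>0$, suppose that $\sigma^{-2-\eps}\le N\le\sigma^{-1/\eps}$, and set
\[
N_*=\frac{S}{45\sqrt\pi}\,\frac{\log(1/\sigma)}{\sigma^3}.
\]
The flow \eqref{eq:flow} has the following properties w.h.p., with errors $o(1)$ uniform in $t\ge0$.
\begin{itemize}
\item[\textup{(i)}] If $N\le(1-\eps)N_*$, then $\max_p|a_p(t)-a_p(0)|=o(1)$ and $J(\pi_t)=\frac13+o(1)$.
\item[\textup{(ii)}] If $N\ge(1+\eps)N_*$, then $J(\pi_t)\le\frac13-c_0$ for all $t\ge20$, where $c_0=c_0(\eps)>0$.
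\item[\textup{(iii)}] If $N\ge3N_*$, then $J(\pi_t)\le e^{-t/10}+o(1)$.
\end{itemize}
\end{theorem}

In this section all functions are defined on $[-1,1]$. We write $\bar g$ and $\sd(g)$ for the mean and the standard deviation of $g$ under the uniform law. Set
\[
\Hop g(y)=\frac1M\sum_pw_{s_p}(y)\big(g(z_p)-\bar g\big),\qquad\Lambda=\Big(\frac{45N_*}{N}\Big)^{1/2}\asymp\frac{\eta\sqrt L}{\sigma}.
\]
Let $\|u\|_\circ=\|u\|_\infty+\sigma\|u'\|_\infty$, and let $\|g\|_{BV}$ be $\|g\|_\infty$ plus the total variation of $g$. Let $\mathcal F$ be the set of squares of continuous nondecreasing maps from $[-1,1]$ to itself. It contains $g_0(z)=z^2$, and $\sd(g_0)=2/\sqrt{45}$.

\begin{lemma}[Friction]\label{lem:friction}
W.h.p., every continuous $g$ of bounded variation satisfies
\begin{equation}\label{eq:ulln}
\|\Hop g\|_\circ\le C\eta\sqrt{L\|g\|_{L^1}\|g\|_{BV}}+C\eta^2L\|g\|_{BV}.
\end{equation}
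For each fixed $\theta>0$, the following also hold w.h.p.
\begin{itemize}
\item[\textup{(a)}] $\|(\Hop g)'\|_\infty\le\Lambda(\sd(g)+\theta)$ for all $g\in\mathcal F$.
\item[\textup{(b)}] For each sign, every interval of length $\theta$ contains a point where $\pm(\Hop g_0)'\ge\Lambda(\sd(g_0)-\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
For an interval $I$, both $\Hop\mathbf 1_I(y)$ and $\sigma(\Hop\mathbf 1_I)'(y)$ have summands $O(\eta^2)$ and variance $O(\eta^2|I|)$. Apply Bernstein's inequality with $y$ and the endpoints of $I$ in a net of mesh $N^{-3}$. W.h.p.\ no interval of this net contains two of the $z_p$, so passing to arbitrary $y$ and $I$ costs $O(\eta^2)$. Thus w.h.p., for all intervals,
\[
\|\Hop\mathbf 1_I\|_\circ\le C\eta\sqrt{L|I|}+C\eta^2L.
\]
For $g\ge0$ and almost every $x>0$, the set $\{g>x\}$ is a union of $n(x)$ intervals of total length $l(x)$, where $\int n\le\|g\|_{BV}$ and $\int l=\|g\|_{L^1}$. Integration in $x$ and the Cauchy--Schwarz inequality give \eqref{eq:ulln}. For general $g$, treat the positive and negative parts separately.

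Now fix $g\in\mathcal F$. By \eqref{eq:kernel} and $\int\phi'^2=1/(4\sqrt\pi)$, the variable $X=(\Hop g)'(y)/\Lambda$ has summands $O(\eta/\sqrt L)$ and variance
\[
(1+o(1))\frac{2S}{N\sigma^3}\cdot\frac{\sd(g)^2}{4\sqrt\pi\,\Lambda^2}=(1+o(1))\frac{\sd(g)^2}{2L}.
\]
Bernstein's inequality gives $\Prob(|X|>\sd(g)+\theta/4)\le2\sigma^{1+c_0}$. Take a union bound over a net of mesh $\sigma/L^2$. As in (E1), w.h.p.\ $\sigma^2\|(\Hop g)''\|_\infty\le L\eta$, so $X$ varies by $o(1)$ between points of the net. This proves (a) for a fixed $g$, with $\theta/2$ in place of $\theta$.

The class $\mathcal F$ is bounded in $BV$, and hence totally bounded in $L^1$. By \eqref{eq:ulln},
\begin{equation}\label{eq:cont}
\|(\Hop g-\Hop\tilde g)'\|_\infty\le C\Lambda\|g-\tilde g\|_{L^1}^{1/2}+o(\Lambda)\qquad(g,\tilde g\in\mathcal F).
\end{equation}
A finite net of $\mathcal F$ therefore gives (a).

For (b), we may assume that $\theta<\sd(g_0)$. Discard the labels farther than $\sigma L$ from $y$, which changes $X$ by $o(1)$. By (T3), each event $\{\pm X\ge\sd(g_0)-\theta/2\}$ has probability at least $\sigma^{1-c_0}$. An interval of length $\theta/3$ contains $c_0/(\sigma L)$ points at which the truncated sums are independent. This proves (b).
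\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
\textbf{Step 1: The effective equation.} Every particle descends the same function $\Phi(a)=\lambda a^2+U(a)$. Hence $a_p(t)=\Psi_t(z_p)$, where $\Psi_t$ is the projected flow of $-\Phi'$. This map is continuous and nondecreasing, so $g_t:=\Psi_t^2\in\mathcal F$. Equation \eqref{eq:poisson} gives
\[
\Phi=\varphi+GK\Phi-J,\qquad\varphi(a)=\lambda a^2+(1-\lambda)\sum_sw_s(a)s^2.
\]
By \eqref{eq:kernel}, $\varphi$ converges to $a^2$ in $C^1$.

Since $GKu=\overline{u\circ\Psi_t}+\Hop(u\circ\Psi_t)$, we have $\Phi=\varphi+Z$ up to a constant, where
\[
Z=\Hop(\varphi\circ\Psi_t)+\Hop(Z\circ\Psi_t).
\]
Composition with a monotone map does not increase total variation. By \eqref{eq:ulln},
\[
\|\Hop(Z\circ\Psi_t)\|_\circ\le C\big(\eta\sqrt{L/\sigma}+\eta^2L/\sigma\big)\|Z\|_\circ=o(\|Z\|_\circ).
\]
Thus $\|Z\|_\circ\le C\sigma\Lambda$ and $Z'=(\Hop g_t)'+o(\Lambda)$. If $\nu$ is an invariant law of $GK$, then $J=\nu(\varphi)=\nu(GK\varphi)$. We conclude that, uniformly in $t$ and $a$,
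\begin{equation}\label{eq:eff}
\Phi'(a)=2a+(\Hop g_t)'(a)+o(1+\Lambda),\qquad J(\pi_t)=\bar g_t+o(1).
\end{equation}
Note that $\Lambda\sd(g_0)=2\sqrt{N_*/N}$.

\textbf{Step 2: Proof of (i).} Here $\Lambda\sd(g_0)-2\ge c_0\Lambda$. Fix a small $\theta>0$. As long as $\sup_z|\Psi_t(z)-z|\le2\theta$, equations \eqref{eq:cont} and \eqref{eq:eff} give
\[
\Phi'=2a+(\Hop g_0)'+O(\Lambda\sqrt\theta).
\]
The points of Lemma \ref{lem:friction}(b) are then barriers, so $|\Psi_t(z)-z|\le\theta$. By continuity this holds for all $t$. Since $\theta$ is arbitrary, (i) follows.

\textbf{Step 3: Proof of (iii).} Here $\Lambda\le\sqrt{15}$. Let $X_t=\max|\Psi_t(\pm1)|\le1$. Then $0\le g_t\le X_t^2$, so $\sd(g_t)\le X_t^2/2$. By Lemma \ref{lem:friction}(a) and \eqref{eq:eff}, for almost every $t$,
\[
\frac{\mathrm dX_t}{\mathrm dt}\le-2X_t+\frac{\sqrt{15}}2X_t^2+o(1)\le-\frac{X_t}{20}+o(1).
\]
Therefore $J(\pi_t)\le X_t^2+o(1)\le e^{-t/10}+o(1)$.

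\textbf{Step 4: Proof of (ii).} By (iii), we may assume that $N\le3N_*$. Then $1\le\Lambda\sd(g_0)\le2-8\gamma$ for some $\gamma=\gamma(\eps)\in(0,1/8)$. By \eqref{eq:cont}, there is a constant $\vartheta>0$ such that $|\Phi'-2a-(\Hop g_0)'|\le\gamma$ as long as $\|g_t-g_0\|_{L^1}\le\vartheta$.

During this period, Lemma \ref{lem:friction}(b) provides barriers against outward motion, so $g_t\le g_0+o(1)$. By part (a), trajectories with $|a|\ge1-2\gamma$ move inward with speed at least $2\gamma$. If the period ends before time $1$, then $\bar g_t$ has dropped by at least $\vartheta/2-o(1)$ at its end. Otherwise, $g_t\le\min(g_0,(1-2\gamma)^2)+o(1)$ at $t=1$. In both cases the cost has dropped by a positive constant, and it is nonincreasing along the flow.
\end{proof}

\section{Application to Control Environments}\label{sec:examples}

\subsection{The Scalar Non-Linear Regulator}

Consider the first environment of \cite{dus}. Taking $0.2a$ as the new action only changes the unit of time, and gives
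\[
S=3,\qquad\Action=[-1,1],\qquad f(s)=0.5s+0.1\sin s,\qquad c(s,a)=s^2+2.5a^2.
\]
We have $0.4\le f'\le0.6$ and $f(3)+1<3$. So (H1) and (H3) hold, and the landing points are never clipped.

Since $f$ is odd and increasing, $\bar K$ preserves the class of even functions that are nondecreasing in $|s|$. Hence $\bar V$ belongs to this class. For $s\ge0$, the function $\bar A(s,\cdot)$ is then strictly increasing on $[0,1]$, and (H2) follows by symmetry. Theorem \ref{th:gauss} therefore applies to this environment. For example, with mesh $\ell=\sigma/L$ and $M=\lceil\sigma^{-3/2}\rceil$ particles at every state, the flow w.h.p.\ never improves on the uniformly random policy by more than $o(1)$.

\subsection{Linear-Quadratic Regulators}

Let $f(s)=As$, where $A$ has operator norm $\kappa<1$ for the maximum norm, and let $S>1/(1-\kappa)$. Let $c(s,a)=s^\top\mathsf Qs+a^\top\mathsf Ra$ with $\mathsf Q\succeq0$ and $\mathsf R\succ0$. Then (H1) holds. The operator $\bar K$ preserves convexity, so $\bar A(s,\cdot)$ is strictly convex and (H2) holds.

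Theorem \ref{th:box} thus applies in every dimension. In dimension one with Gaussian noise, Theorem \ref{th:gauss} applies when $A\neq0$, and Theorem \ref{th:sharp} applies when $A=0$, after normalizing the cost.

\end{document}
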